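\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\tw}{\tilde{\mathbf{w}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbf{E}}

\title{A Short Convergence Proof for Feature-Distributed SVRG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature-distributed stochastic variance reduced gradient (FD-SVRG) trains a linear classifier on machines that each hold a block of features. Its convergence theorem, due to Zhang, Zhao, Gao and Li, bounds the error of the last inner iterate of SVRG and does not assume that the individual losses are convex. The main step of their proof is a second-moment estimate for the stochastic gradient. In this paper, we prove the theorem with the same constants and without that estimate. We use only two properties of the next iterate: its mean is a gradient descent step, and it always lies in a small ball. The required recursion then follows in three lines.
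\end{abstract}

\section{Introduction}

Training a linear classifier usually means minimizing an average of many smooth functions. SVRG~\cite{jz} does this by correcting each sampled gradient with gradients taken at a reference point, called the snapshot. After an inner loop, the snapshot is replaced by the last inner iterate (Option~I) or by a random one (Option~II). FD-SVRG~\cite{fd} is a distributed implementation of Option~I, so its convergence theorem is a theorem about Option~I.

Analyses of SVRG can be sorted into two families by the way they treat the sampling noise. The first inserts the component gradients at the optimum, which splits the search direction into two random vectors, and estimates each of them. The analyses of Option~I in~\cite{tan,fd,hu} belong to this family. The second measures the noise by the distance to the snapshot. It is common for nonconvex and saddle-point problems~\cite{ay,reddi,bb}.

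In this paper, we show that the second viewpoint gives a simpler proof of Theorem~1 of~\cite{fd}. The contributions are the following:
\begin{itemize}
\item We obtain exactly the constants of~\cite{fd}, for every inner loop length and for possibly nonconvex components.
\item The proof does not split the search direction, estimate its second moment, or introduce component gradients at the optimum. The sampling law is used once, to average an affine function.
\item We make explicit two hypotheses that the proof in~\cite{fd} uses, and show that the theorem is false without either of them.
\end{itemize}

The original proof is already elementary, so the saving is modest. The tools we use are not new, and Section~\ref{sec:related} credits them.

\section{Problem Formulation}

We consider the problem
\[
\min_{\w\in\mathbb{R}^d} f(\w)=\frac1N\sum_{i=1}^N f_i(\w),
\]
where each $f_i$ is $L$-smooth and $f$ is $\mu$-strongly convex with $\mu>0$. That is, for all $\bu,\bv$,
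\begin{align}
&\|\nabla f_i(\bu)-\nabla f_i(\bv)\|\le L\|\bu-\bv\|,\label{eq:smooth}\\
&f(\bu)\ge f(\bv)+\nabla f(\bv)^T(\bu-\bv)+\frac{\mu}{2}\|\bu-\bv\|^2.\label{eq:convex}
\end{align}
Let $\w^*$ be the minimizer, so that $\nabla f(\w^*)=\mathbf{0}$. Averaging~\eqref{eq:smooth} over $i$, and adding~\eqref{eq:convex} for the pairs $(\bu,\w^*)$ and $(\w^*,\bu)$, we get the standard bounds
\begin{equation}\label{eq:basic}
\|\nabla f(\bu)\|\le L\|\bu-\w^*\|,\qquad
\nabla f(\bu)^T(\bu-\w^*)\ge\mu\|\bu-\w^*\|^2.
\end{equation}
In particular, $\mu\le L$.

Outer iteration $t$ sets $\tw_0=\w_t$ and $\z=\nabla f(\tw_0)$. For $m=0,\dots,M-1$, it draws $i_m$ uniformly from $\{1,\dots,N\}$, independently of the past, and computes
\begin{equation}\label{eq:update}
\tw_{m+1}=\tw_m-\eta\big(\nabla f_{i_m}(\tw_m)-\nabla f_{i_m}(\tw_0)+\z\big).
\end{equation}
It then sets $\w_{t+1}=\tw_M$. Appendix~\ref{app} checks that FD-SVRG produces these iterates. As in~\cite{fd}, we write
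\[
a=1-\mu\eta+2L^2\eta^2,\qquad b=2L^2\eta^2.
\]
The condition $a<1$ is equivalent to $0<\eta<\mu/(2L^2)$. It implies $L^2\eta^2\le\mu\eta<1/2$, and hence also $a>0$.

\section{Related Work}\label{sec:related}

We describe the two families in turn, to show which step we remove and which idea we borrow.

\subsection{Optimum-Based Analysis}

Johnson and Zhang~\cite{jz} analyze Option~II by writing the direction in~\eqref{eq:update} as
\begin{equation}\label{eq:split}
\big[\nabla f_{i_m}(\tw_m)-\nabla f_{i_m}(\w^*)\big]
+\big[\nabla f_{i_m}(\w^*)-\nabla f_{i_m}(\tw_0)+\z\big].
\end{equation}
The recent exposition~\cite{lodhi}, also for Option~II, does the same. Tan et al.~\cite{tan} combine this splitting with co-coercivity to treat Option~I with convex components. Their factor per outer iteration is
\[
\big(1-2\eta\mu(1-\eta L)\big)^M+\frac{4\eta L^2}{\mu(1-\eta L)}.
\]
Hu, Wright and Lessard~\cite{hu} remove the constant $4$ by putting the two brackets of~\eqref{eq:split} into a linear matrix inequality.

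The proof of Zhang et al.~\cite{fd} is the simplest earlier proof of Theorem~\ref{thm} that we know. It separates the two brackets, recognizes the second as a centered random vector, discards the centering, and applies smoothness to each. The resulting second-moment bound is then substituted into an expansion of the squared error.

\subsection{Snapshot-Based Analysis}

The variance of the SVRG direction is at most $L^2\|\tw_m-\tw_0\|^2$. Bounds of this type are standard when the components are not convex~\cite{ay,reddi}. The work closest to ours is that of Balamurugan and Bach~\cite{bb}, who use such a bound with monotonicity to show that the last iterate contracts in squared distance. Their method treats the strongly convex part by a proximal step, and their theorem fixes the step size and the loop length, so it does not contain Theorem~\ref{thm}. Our proof carries their idea over to the update~\eqref{eq:update}. We do not claim to simplify their analysis of their own method.

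\section{A Short Proof}

\subsection{Framework}

Given the current iterate, the next iterate lies in a ball whose center is the step taken with the old gradient $\z$. Its mean is the step taken with the current full gradient. The difference between its squared distances to the optimum and to the center is an affine function, so we can average this difference by evaluating it at the mean. This is a form of the classical bias--variance identity, and it is the only probabilistic fact needed for one step.

\subsection{Convergence Analysis}

\begin{theorem}[Theorem~1 of~\cite{fd}]\label{thm}
Suppose that \eqref{eq:smooth} and \eqref{eq:convex} hold and that $a<1$. For every starting point $\tw_0$ and every $M\ge1$,
\[
\E\|\tw_M-\w^*\|^2\le\Big(a^M+\frac{b}{1-a}\Big)\|\tw_0-\w^*\|^2.
\]
\end{theorem}

\begin{proof}
Move the origin to $\w^*$. Condition on $\bu=\tw_m$, and let $\bv=\tw_{m+1}$. By~\eqref{eq:update}, the mean of $\bv$ is $\bar\bv=\bu-\eta\nabla f(\bu)$. By~\eqref{eq:smooth}, $\bv$ is always within distance $L\eta\|\bu-\tw_0\|$ of $\bc=\bu-\eta\z$. Since $\|\bv\|^2-\|\bv-\bc\|^2$ is affine in $\bv$, its mean is $\|\bar\bv\|^2-\|\bar\bv-\bc\|^2\le\|\bar\bv\|^2$. Hence
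\begin{align*}
\E\big[\|\bv\|^2\,\big|\,\bu\big]
&\le\|\bu-\eta\nabla f(\bu)\|^2+L^2\eta^2\|\bu-\tw_0\|^2\\
&\le(1-2\mu\eta+L^2\eta^2)\|\bu\|^2+2L^2\eta^2\big(\|\bu\|^2+\|\tw_0\|^2\big)\\
&\le a\|\bu\|^2+b\|\tw_0\|^2.
\end{align*}
The second line uses~\eqref{eq:basic} for the first square and the parallelogram law for the second. The third line uses $L^2\eta^2\le\mu\eta$. Taking expectations and iterating, we get
\begin{equation}\label{eq:finite}
\E\|\tw_M\|^2\le\big(a^M+b(1+a+\dots+a^{M-1})\big)\|\tw_0\|^2,
\end{equation}
and the geometric sum is at most $1/(1-a)$.
\end{proof}

Linear convergence of the outer loop follows. Put $\rho=b/(1-a)$, so that the factor in~\eqref{eq:finite} is $\theta=\rho+(1-\rho)a^M$. Conditioning on each snapshot in turn gives
\[
\E\|\w_t-\w^*\|^2\le\theta^t\|\w_0-\w^*\|^2\le(a^M+\rho)^t\|\w_0-\w^*\|^2.
\]
If $\eta<\mu/(4L^2)$, then $\rho<1$, and so $\theta<1$ for every $M\ge1$.

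The factor $\theta$ can also be read from the recursion in~\cite{fd}, and it matters for short inner loops. Bernoulli's inequality gives $a^M+\rho\ge1-M\mu\eta+2L^2\eta/\mu$. Thus $a^M+\rho<1$ requires $M>2L^2/\mu^2$, however small the step size is.

\subsection{Mini-Batch}

The implementation in~\cite{fd} also allows mini-batches. Suppose that the direction in~\eqref{eq:update} is averaged over a uniform batch, drawn with or without replacement. The new iterate is then an average of points of the same ball, so it lies in that ball, and its mean is still $\bar\bv$. The proof and the theorem hold unchanged.

\subsection{Complexity of the Proof}

Table~\ref{tab} compares the treatment of one inner step. Both proofs also use the inequality $\|\bu-\bv\|^2\le2\|\bu\|^2+2\|\bv\|^2$ once, and both end with a geometric sum. The difference is that the splitting~\eqref{eq:split} and the chain of estimates built on it are gone. After the first inequality of our proof, only the usual bound for a deterministic gradient step is left.

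\begin{table}[h]
\centering\small
\caption{What each proof needs for one inner step.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Proof in~\cite{fd}} & \textbf{This paper}\\\hline
Auxiliary gradients $\nabla f_i(\w^*)$ & yes & no\\\hline
Second-moment bound for the direction & yes & no\\\hline
Random vectors to be bounded & 2 & 1\\\hline
Vector means to be identified & 2 & 1\\\hline
Smoothness applied to & $f_i$ twice & $f_i$ once, $f$ once\\\hline
\end{tabular}
\end{table}

\section{Remarks on the Hypotheses}

Our statement differs from the printed one in two places. In both, we state what the proof in~\cite{fd} uses. The following arguments show that neither hypothesis can be omitted.

\subsection{Step Size}

The condition $a<1$ is not printed in~\cite{fd}, but it is needed there to bound the geometric sum. At $\eta=\mu/(2L^2)$ the claimed factor is undefined. As $\eta$ decreases to this value with $M$ fixed, $a^M+b/(1-a)$ tends to $-\infty$, so the inequality fails for every $\tw_0\ne\w^*$.

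\subsection{Smoothness}

The two definitions printed in~\cite{fd} have the function values at $\bu$ and $\bv$ interchanged. With this misprint corrected, strong convexity is~\eqref{eq:convex} and smoothness reads
\begin{equation}\label{eq:upper}
f_i(\bu)\le f_i(\bv)+\nabla f_i(\bv)^T(\bu-\bv)+\frac L2\|\bu-\bv\|^2,
\end{equation}
whereas the proof there uses~\eqref{eq:smooth}. For differentiable convex $f_i$, as in logistic regression, \eqref{eq:upper} and \eqref{eq:smooth} are equivalent~\cite[Theorem~2.1.5]{nesterov}, so Theorem~\ref{thm} covers that reading too.

Without convexity, \eqref{eq:upper} alone is not enough. Take $d=1$ and $f_i(w)=h_iw^2/2$, with $h_1=\dots=h_{N-1}=2$ and $h_N=2-N$. The $h_i$ have mean $1$ and variance $N-1$, and \eqref{eq:convex} and \eqref{eq:upper} hold with $\mu=1$ and $L=2$. Starting from $\tilde w_0=1$, we get $\tilde w_1=1-\eta$ and $\tilde w_2=1-2\eta+\eta^2h_{i_1}$. Therefore
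\[
\E\,\tilde w_2^{\,2}=(1-\eta)^4+\eta^4(N-1).
\]
For fixed $\eta>0$ this is unbounded in $N$, while the claimed bound does not depend on $N$.

\section{Conclusion}

Earlier proofs for SVRG with Option~I pass through the component gradients at the optimum. We have shown that the convergence theorem of FD-SVRG does not need this step. The mean of the next iterate and a ball that contains it are enough to give the theorem with its original constants.

\appendix
\section{FD-SVRG and Serial SVRG}\label{app}

We verify the equivalence observed in~\cite{fd}. There, $\w$ and the instances $\x_i$ are cut into $q$ blocks of features, and
\[
f_i(\w)=\varphi_i(\w^T\x_i)+\sum_{l=1}^q g_l(\w^{(l)}),
\]
where we absorb the label into the loss $\varphi_i$. The workers share the index $i=i_m$ and obtain the full inner products by summing their local ones. Worker $l$ subtracts from its block $\eta$ times the vector
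\[
\big(\varphi_i'(\tw_m^T\x_i)-\varphi_i'(\tw_0^T\x_i)\big)\x_i^{(l)}
+\frac1N\sum_{j=1}^N\varphi_j'(\tw_0^T\x_j)\,\x_j^{(l)}
+\nabla g_l(\tw_m^{(l)}).
\]
This is block $l$ of $\nabla f_i(\tw_m)-\nabla f_i(\tw_0)+\nabla f(\tw_0)$, because the two copies of $\nabla g_l(\tw_0^{(l)})$ in that expression cancel. Hence the workers together carry out~\eqref{eq:update}.

\end{document}
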